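# Greedy Subspace Clustering with False Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Nearest Subspace Neighbor (NSN) rule of Park, Caramanis and Sanghavi, which repeatedly selects the data point closest to the span of those already selected. Its known guarantees end at the first wrong selection. We ask what it does afterwards. For a fixed number of random $d$-dimensional subspaces of $\mathbb R^p$ with codimension $p-d=p^\beta$, we prove that there is a threshold at $\beta=2/3$. If $2/3<\beta<1$, NSN first draws evenly from all the subspaces. It then commits to one of them, after $p^{2-2\beta+o(1)}$ selections from the others, and recovers it exactly. If $\beta<2/3$, it fails from every starting point. As a consequence we obtain exact clustering from only $d+1$ points per subspace, also for two arbitrary subspaces with $1-\mathrm{aff}^2$ as small as $d^{-1/3+\epsilon}$.

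## 1 Introduction

In subspace clustering, unlabeled points are sampled from several linear subspaces and must be sorted by subspace. Park, Caramanis and Sanghavi [8] introduced NSN to find points that share a subspace with a given seed. They proved that, for sufficiently separated subspaces, NSN selects no *false neighbor*, meaning no point from another subspace.

A false neighbor has a lasting effect on NSN. It enters the span and attracts further points of its own subspace. The subspaces therefore compete for the span, and it is natural to ask whether one of them wins, and whether it wins before the span fills the ambient space.

**Our contributions:** We answer both questions for a fixed number of subspaces. *(a)* When the subspaces are close, NSN forgets its seed. The numbers of points taken from the different subspaces follow an explicit unstable diffusion until one subspace takes over. *(b)* For random subspaces, the takeover comes in time above codimension $p^{2/3+o(1)}$ and not below it. *(c)* Running NSN to its first linear dependence gives exact clustering at affinities beyond the earlier guarantees in Table 1.

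| Algorithm | Guarantee | Subspaces | Condition |
|---|---|---|---|
| Sparse subspace clustering [11] | No false neighbors | Arbitrary | $\max\mathrm{aff}=O(\sqrt{\log(n/d)}/\log N)$ |
| Thresholding [4] | Exact | Arbitrary | $\max\mathrm{aff}=O(1/\log N)$ |
| NSN+GSR [8] | Exact | Arbitrary | $\max\mathrm{aff}=O(1/\sqrt{\log d})$ |
| NSN+GSR [8] | Exact | Random | $d/p$ below an unspecified constant |
| $K$-subspaces [13] | Exact | Arbitrary | $\max\mathrm{aff}\le c\le 1/2$ |
| Spectral method [6] | Vanishing error | Two | $1-\mathrm{aff}^2\ge C(\log N/d)^{1/4}$ |
| **This paper** | Exact | Two arbitrary, or $L$ random | $1-\mathrm{aff}^2$ down to $d^{-1/3+\epsilon}$ |

*Table 1. Separation conditions for a fixed number $L$ of subspaces with $n$ points each, and $N=nL$. Our precise ranges are (I) and (II) in Section 3.2.*

### 1.1 Related work

Many analyses proceed by excluding false neighbors [4, 8, 11]. The closest results that tolerate them concern spectral methods. Li and Gu [6] bound the fraction of misclustered points for two subspaces whose affinity tends to one. Their result also allows noise and $n<d$. Wang, Liu, So and Balzano [13] refine a spectral clustering into an exact one when the affinities are at most $1/2$.

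Algebraic methods [12] handle even hyperplanes, but use on the order of $p^L$ points. Our stopping rule reads a subspace off a linear dependence, an idea used by Hardt and Moitra [3]. Their sampling method needs a fraction greater than $d/p$ of the points on the subspace, which for equal clusters means $d/p<1/L$.

Monopoly and escape from an unstable equilibrium are familiar in urns with feedback [2, 9]. Those results do not apply directly, because the next choice of NSN depends on the whole history of every remaining point. Our proof uses a random time change in the manner of Kurtz [5], and one step is an anti-concentration bound in the spirit of Nazarov [7]. We know of no earlier analysis of NSN beyond its first error.

### 1.2 Notation

There are $N=nL$ unit vectors $y_j\in\mathbb R^p$. Cluster $l$ consists of $n$ of them, lying on a $d$-dimensional subspace $\mathcal D_l$. The projector onto $\mathcal D_l$ is $P_l$, and $P_l^\perp=I-P_l$. We write $a=b\pm e$ for $|a-b|\le e$, and $\mathbb I\{\cdot\}$ for an indicator.

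Limits are taken as $d\to\infty$, with $L\ge2$ fixed and $d+1\le n\le d^{O(1)}$. Positive constants $c,C$ may depend on the fixed parameters. An event holds *w.h.p.* if its probability tends to one. It holds *with overwhelming probability (w.o.p.)* if its probability is $1-O(d^{-A})$ for every $A$.

## 2 Algorithms

We keep the selection rule of [8] and change when it stops.

> **Algorithm 1: NSN to the first dependence**
>
> **Input:** Unit vectors $y_1,\dots,y_N$ and a seed index $j_1$.
>
> For $t=1,2,\dots$:
> 1. Let $Q_t$ be the projector onto $\mathcal U_t=\mathrm{span}\{y_{j_1},\dots,y_{j_t}\}$.
> 2. Let $j_{t+1}$ maximize $\|Q_ty_j\|$ over the unselected $j$, breaking ties by index.
> 3. If $y_{j_{t+1}}\in\mathcal U_t$, expand it in $y_{j_1},\dots,y_{j_t}$. Return the span of the points with nonzero coefficients.

The clustering algorithm **NSN+Peel** runs Algorithm 1 from the first remaining point, outputs the points on the returned subspace as a cluster, deletes them, and repeats. It needs neither $d$ nor $L$. With the incremental projections of [8], a step costs $O(Np)$ arithmetic operations. In the successful cases below, the total cost is $O(LNpd)$.

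## 3 Theoretical results

### 3.1 Statistical models

We use the two noiseless models of [8, 11]. In both, the points are independent and uniform on the unit spheres of their subspaces. The subspaces are independent and uniformly distributed in the *fully random* model, and fixed in the *semi-random* model.

The affinity is given by $\mathrm{aff}(l,m)^2=\mathrm{tr}(P_lP_m)/d$. We call the subspaces *$\gamma$-balanced* if
$$1-\mathrm{aff}(l,m)^2=\gamma\pm\sqrt{\gamma/d}\qquad\text{for all }l\ne m.$$
Any two subspaces are balanced with $\gamma=1-\mathrm{aff}^2$. Random subspaces are w.h.p. balanced with $\gamma=1-d/p$ (Section A.4).

### 3.2 Main theorems

Fix $\epsilon>0$ and consider the ranges
$$\text{(I)}\quad(\log d)^{-1+\epsilon}\le\gamma\le1-\epsilon,\qquad\qquad\text{(II)}\quad d^{-1/3+\epsilon}\le\gamma\le(\log d)^{-20}.$$

**Theorem 3.1.** *In the fully random model, let $\gamma=1-d/p$.*

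*(a) Under (I) or (II), NSN+Peel clusters the points exactly w.h.p.*

*(b) Suppose $1\le p-d\le p^{2/3}/\log^7p$. Then w.h.p., for every seed, no $\mathcal U_t$ with $t<p$ contains a true subspace, and Algorithm 1 does not return one.*

The intuition for the exponent is as follows. Call $d\|Q_ty\|^2$ the *score* of $y$. Each selection gives its own cluster an advantage of about $\gamma$ in score, while scores fluctuate by $\sqrt t$. A winner therefore needs about $\gamma^{-2}$ steps to emerge. Besides a $d$-dimensional subspace, the span has room for only $p-d=\gamma p$ other points. The two quantities meet at $p-d=p^{2/3}$.

The second theorem describes the competition. Let $\sigma_t$ be the cluster of $y_{j_t}$, and put
$$k_l(t)=\#\{s\le t:\sigma_s=l\},\qquad \Delta_{lm}=k_l-k_m,\qquad t_*=\frac{L^2}{4\gamma^2\log(n\gamma^2)}.$$

**Theorem 3.2.** *In the semi-random model with $\gamma$-balanced subspaces, run Algorithm 1 from a fixed seed.*

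*(a) Under (I), w.h.p. it selects no false neighbor and returns the subspace of the seed.*

*(b) Under (II), w.h.p. it returns a true subspace $\mathcal D_\ell$, and $\ell$ is asymptotically uniform on $\{1,\dots,L\}$. For every fixed $\delta>0$, the number of selections outside $\mathcal D_\ell$ is w.h.p. between $\gamma^{-2}/\log d$ and $\gamma^{-2}d^{\delta}$. Moreover, jointly in $l,m$ and locally uniformly in $u\ge0$,*
$$\frac{\Delta_{lm}(\lfloor ut_*\rfloor)}{\sqrt{t_*/L}}\ \Rightarrow\ X_l(u)-X_m(u),\qquad X_l(u)=e^{\sqrt u}\int_0^ue^{-\sqrt v}\,dW_l(v),$$
*where the $W_l$ are independent standard Brownian motions.*

*In both cases NSN+Peel clusters the points exactly w.h.p.*

Part (a) covers every fixed ratio $0<d/p<1$, including the value $3/5$ in the experiments of [8]. Part (b) is the main result. There the seed lies outside the recovered subspace with probability tending to $1-1/L$, so no argument that excludes false neighbors could prove it.

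Our proofs leave a polylogarithmic window between (I) and (II), which we believe to be technical. They do not cover noise, growing $L$, or unbalanced arrangements of three or more subspaces. Theorem 3.1(b) concerns NSN and makes no claim about other algorithms.

## References

[1] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[2] E. Drinea, A. Frieze, and M. Mitzenmacher. Balls and bins models with feedback. *SODA*, 2002.

[3] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

[4] R. Heckel and H. Bölcskei. Robust subspace clustering via thresholding. *IEEE Trans. Inform. Theory*, 2015.

[5] T. G. Kurtz. Representations of Markov processes as multiparameter time changes. *Ann. Probab.*, 1980.

[6] G. Li and Y. Gu. Theory of spectral method for union of subspaces-based random geometry graph. *ICML*, 2021.

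[7] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

[8] D. Park, C. Caramanis, and S. Sanghavi. Greedy subspace clustering. *NIPS*, 2014.

[9] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.

[10] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.

[11] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 2012.

[12] R. Vidal, Y. Ma, and S. Sastry. Generalized principal component analysis (GPCA). *IEEE Trans. PAMI*, 2005.

[13] P. Wang, H. Liu, A. M.-C. So, and L. Balzano. Convergence and recovery guarantees of the K-subspaces method for subspace clustering. *ICML*, 2022.

## Appendix A. Proofs

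### A.1 Proof outline

The score of a point behaves like a random walk, and the point is selected when its walk meets a boundary formed by the winning scores. We measure the mass $F_l(t)$ of cluster $l$ that this boundary has swept up. The count $k_l(t)$ is a standard counting process evaluated at $F_l(t)$, which isolates the noise. The feedback is then a deterministic statement, Lemma A.5: a lead in the counts produces a lead in swept mass. This one inequality gives both the diffusion limit and the takeover.

### A.2 Preliminary lemmas

The subspaces are fixed and $\gamma$-balanced, with $1/(2d)\le\gamma\le1-\epsilon$. We may assume $\epsilon\le1/10$. Put
$$\lambda=\log^2d,\quad\eta=1/\lambda,\quad\omega=\sqrt{\gamma/d},\quad v_i^l=1-\gamma\mathbb I\{\sigma_i\ne l\},\quad x_l(t)=\mathrm{tr}(P_l^\perp Q_t).$$
Let $q_1,q_2,\dots$ be the Gram–Schmidt basis of the selected points. Any $d$ data points are almost surely independent, so the run lasts at least $d$ steps.

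We use the Hanson–Wright inequality [10] in this form: for a standard Gaussian vector $g$ and a fixed matrix $M$, w.o.p. $g^\top Mg=\mathrm{tr}M\pm\lambda\|M\|_F/2$.

**Lemma A.1.** *Let $M_t$ be a matrix determined by the first $t\ge0$ selected points and their labels. W.o.p., for all $t$ and $l$, every point $y$ of cluster $l$ that is unselected at time $t$ satisfies*
$$d\,y^\top M_ty=\mathrm{tr}(P_lM_t)\pm\lambda\|P_lM_tP_l\|_F.$$
*In particular,*
$$d\|Q_ty\|^2=t-x_l(t)\pm\lambda\sqrt t.\tag{1}$$

We apply this to polynomially many matrices and assume that it holds for all of them. In the next two lemmas, $K$ is a horizon with $\lambda^2\le K\le d^{2/3}$ and $K\omega\to0$.

**Lemma A.2.** *W.o.p., $q_i^\top P_lq_j=v_i^l\,\mathbb I\{i=j\}\pm\lambda^2\omega$ for all $l$ and all $i,j\le K$. Hence*
$$x_l(t)=\gamma(t-k_l(t))\pm\lambda^2K\omega\qquad(t\le K).\tag{2}$$

Let $\mu_l$ be the uniform law on the unit sphere of $\mathcal D_l$. Define the boundary, the swept region and the swept mass by
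$$B_s=d\|Q_sy_{j_{s+1}}\|^2,\qquad \mathcal R_t=\{y:d\|Q_sy\|^2\ge B_s\text{ for some }1\le s<t\},\qquad F_l(t)=n\mu_l(\mathcal R_t).$$

**Lemma A.3.** *The run can be constructed so that*
$$k_l(t)=\mathbb I\{\sigma_1=l\}+\Pi_l(F_l(t))\qquad(t\le K).\tag{3}$$
*Here $\Pi_1,\dots,\Pi_L$ are independent, and $\Pi_l$ is the counting function of $n-\mathbb I\{\sigma_1=l\}$ independent uniform points of $[0,n]$. W.o.p.,*
$$F_l(t)=k_l(t)\pm C(\sqrt{\lambda t}+\lambda)\qquad(t\le K).\tag{4}$$

Call a run *regular* if it satisfies (4) and the conclusion of Lemma A.2. For the remaining two lemmas, assume (I) or (II), fix $0<\delta\le\epsilon$, and take $K=\lceil\gamma^{-2}d^\delta\rceil$. Since $\gamma^3d\ge d^{3\epsilon}$,
$$K\omega=O(d^{-\epsilon/2}),\qquad K^{3/2}=O(d^{1-\epsilon}),\qquad K=O(\gamma d^{1-2\epsilon}).\tag{5}$$

**Lemma A.4.** *Fix a regular run. Let $Z_l(s)=d\|Q_sy\|^2$ for a fresh point $y\sim\mu_l$. Let $S_l(s)=\sum_{i\le s}v_i^lg_i^2$ with independent standard normal $g_i$, and let $\rho=d/(K+\chi^2_{d-K})$ be independent of them.*

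*(a) There is a coupling under which w.o.p. $Z_l(s)=\rho S_l(s)\pm d^{-\epsilon/3}$ for all $s\le K$. Also $\rho=1+O(\lambda/\sqrt d)$ w.o.p.*

*(b) Under (II), there is a coupling of $S_l$ and $S_m$ under which w.o.p.*
$$S_l(s)-S_m(s)=\gamma\Delta_{lm}(s)\pm\gamma\lambda^3\sqrt{|\Delta_{lm}(s)|}\qquad(s\le K).$$

Under (II) we have $\gamma^2t_*\log d\asymp1$, and so $t_*\ge c\log^{39}d$. The following is the key lemma.

**Lemma A.5.** *Assume (II). Fix a continuous piecewise linear function $\varphi$ on $[0,1]$ that vanishes near $0$. Let $t_*\le t\le K$ and $\kappa=\log(n/t)$. Let $t',t_1\le t$ with $t'$ an integer, $0<H\le\sqrt t/\gamma$, and $0\le E\le1/(4\gamma)$. If a regular run satisfies*
$$\Delta_{lm}(s)\ge H\varphi(s/t)-E\,\mathbb I\{s<t_1\}\qquad\text{for all }s<t',$$
*then*
$$\begin{aligned}F_l(t')-F_m(t')\ge{}&\gamma H\sum_{1\le s<t'}\sqrt{\kappa/s}\;\varphi(s/t)\,\big(F_m(s+1)-F_m(s)\big)\\&-C\gamma E\sqrt{t_1\log d}-o\big(\gamma H\sqrt{t\log d}+\sqrt t\big).\end{aligned}$$
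*The constant $C$ does not depend on $\varphi$. For each $\varphi$, the $o(\cdot)$ term is uniform in the run and in $t,t',t_1,H,E$.*

### A.3 Proof of Theorem 3.2

We take $K$ as in (5) and work with regular runs.

**Step 1: A linear lead decides the next selection**

By (1), the next selection lies in cluster $\ell$ whenever
$$x_m(t)-x_\ell(t)>2\lambda\sqrt t\qquad\text{for all }m\ne\ell.\tag{6}$$
An unselected point of cluster $\ell$ always exists, since $k_\ell(t)\le d<n$ until the run stops. By (2) and (5), condition (6) holds if $\lambda^3\gamma^{-2}\le t\le K$ and $\Delta_{\ell m}(t)\ge t/(3L)$ for all $m\ne\ell$.

**Step 2: The first $K$ selections under (I)**

Let $\ell=\sigma_1$ and $T=\lceil\lambda^3\gamma^{-2}\rceil\le\lambda^4$. Suppose that the first $t<T$ selections lie in cluster $\ell$. For $s\le t$ and $m\ne\ell$, Lemma A.4(a) gives $Z_\ell(s)=\chi_s^2\pm\eta$ and $Z_m(s)=(1-\gamma)\chi^2_s\pm\eta$ w.o.p.

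By (4), $n\Pr\{\chi^2_s\ge B_s+\eta\}\le C\lambda^4$. In particular $B_s\ge1$. Since $\eta=o(\gamma)$,
$$(B_s-\eta)/(1-\gamma)\ge(1+\gamma/3)^2(B_s+\eta).$$
The tail function of $\chi_s$ is log-concave, so $\Pr\{\chi_s\ge ar\}\le\Pr\{\chi_s\ge r\}^a$ for $a\ge1$. Therefore
$$F_m(t+1)\le Tn(C\lambda^4/n)^{1+\gamma/3}+o(1)=o(1).$$
This bound is deterministic, and w.h.p. no $\Pi_m$ has a point below it. By (3) and induction, the first $T$ selections lie in cluster $\ell$. Step 1 extends this to the first $K$.

**Step 3: The diffusion limit under (II)**

Let $r=\sqrt{t_*/L}$. Since $t_*\to\infty$ and $t_*=o(n)$, the processes $(\Pi_l(ut_*/L)-ut_*/L)/r$ converge to independent Brownian motions $W_l$. By Skorokhod's representation, we may assume that the convergence is almost sure and locally uniform. Fix the limiting paths, and note that
$$X_l(u)=W_l(u)+\int_0^u\frac{X_l(v)}{2\sqrt v}\,dv.$$
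Fix $U\ge1$ and $\xi>0$, and set $f_{lm}(u)=X_l(u)-X_m(u)-\xi e^{2\sqrt u}$ on $[0,U]$. Direct integration gives
$$W_l(u)-W_m(u)+\int_0^u\frac{f_{lm}(v)}{2\sqrt v}\,dv\ge f_{lm}(u)+\xi.\tag{7}$$
We show by induction that, for large $d$, $\Delta_{lm}(s)\ge rf_{lm}(s/t_*)$ for all $s\le Ut_*$ and all ordered pairs $l\ne m$.

Let $b=1+2\max_{l,m}\|f_{lm}\|_\infty$, and let $u_1>0$ be small. Choose continuous piecewise linear functions $\varphi_{lm}$ that vanish near $0$, satisfy $|\varphi_{lm}-f_{lm}|\le b$ everywhere, and satisfy $f_{lm}-u_1\le\varphi_{lm}\le f_{lm}$ on $[u_1,U]$. These choices do not depend on $d$.

Suppose that the claim holds before time $t'=ut_*$. Using both orders of each pair gives $|\Delta_{lm}(s)|=O(r)$ for $s\le t'$. By (4), $F_l(s)=s/L+o(t_*)$ for these $s$.

Apply Lemma A.5 with $t=Ut_*$, $\varphi=\varphi_{lm}(U\,\cdot)$, $H=r$, $E=br$ and $t_1=u_1t_*$. Here $\gamma\sqrt{\kappa t_*}\to L/2$. Summation by parts and (3) give
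$$\frac{\Delta_{lm}(t')}r\ge W_l(u)-W_m(u)+\int_0^u\frac{\varphi_{lm}(v)}{2\sqrt v}\,dv-Cb\sqrt{u_1}-o(1).$$
Replacing $\varphi_{lm}$ by $f_{lm}$ costs at most $b\sqrt{u_1}+u_1\sqrt U$. Take $u_1$ so small that the losses total at most $\xi/2$. Then (7) completes the induction.

Both orders together show that $\Delta_{lm}/r$ is within $\xi e^{2\sqrt U}+o(1)$ of $X_l-X_m$ on $[0,U]$. Since $\xi$ is arbitrary, the limit follows.

In particular, for each fixed $U$, w.h.p. at least $Ut_*/3$ selections lie outside every cluster. This proves the lower bound $\gamma^{-2}/\log d$.

**Step 4: The leader takes over under (II)**

As $u\to\infty$, the variables $e^{-\sqrt u}X_l(u)$ converge almost surely to independent $N(0,1/2)$ variables. Let $\ell$ index the largest limit, so that $\ell$ is uniform. Each $X_\ell-X_m$ with $m\ne\ell$ is bounded below and eventually exceeds any fixed polynomial. Put
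$$R=8L,\qquad\nu=2/\delta,\qquad G(t)=\min\{\sqrt{t_*}\,(t/t_*)^\nu,\ t/(3L)\}.$$
Choose a large constant $A$, and then a large constant $u_0$. For large $d$, the following hold for all $l$ and all $m\neq\ell$ with probability as close to one as we wish:

- $\Delta_{\ell m}(s)\ge-A\sqrt{t_*}$ for $s\le u_0t_*$;
- $\Delta_{\ell m}(s)\ge G(s)$ for $u_0t_*/R\le s\le u_0t_*$;
- $|\Pi_l(x)-x|\le A\max(x,t_*)/\sqrt{t_*}$ for $x\le2K$.

The first two come from Step 3. The third fails with probability $O(A^{-2})$, by Doob's inequality on dyadic intervals for the martingale $(\Pi_l(x)-\mathbb E\Pi_l(x))/(1-x/n)$.

We extend $\Delta_{\ell m}(t)\ge G(t)$ to $u_0t_*<t\le K$ by induction, simultaneously for all $m\ne\ell$. Cluster $\ell$ leads at time $t-1$, so $k_\ell(t)\ge(t-1)/L$. If $k_m(t)\le t/(2L)$, the claim follows at once. Otherwise (4) gives
$$F_m(t)-F_m(\lceil2t/R\rceil)\ge t/(5L).$$
Let $\varphi$ equal $0$ on $[0,1/R]$ and $1$ on $[2/R,1]$, and be linear in between. Apply Lemma A.5 with $t'=t_1=t$, $E=A\sqrt{t_*}$ and $H=\min\{G(t/R),\sqrt t/\gamma\}$. Together with (3), it gives
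$$\Delta_{\ell m}(t)\ge c\gamma H\sqrt{t\log d}-CAt/\sqrt{t_*}.$$
If $H=\sqrt t/\gamma$, the right side exceeds $G(t)$. Otherwise, use $G(t/R)\ge R^{-\nu}G(t)$ and $G(t)\ge t/\sqrt{t_*}$. The right side is then at least $(c\sqrt{u_0}R^{-\nu}-CA)G(t)$, which exceeds $G(t)$ for large $u_0$. This completes the induction.

Let $T=\lceil\gamma^{-2}d^{\delta/2}\rceil$. For $t\ge T$ we have $(t/t_*)^\nu\ge d$, so $G(t)=t/(3L)$. By Step 1, selections $T+1,\dots,K$ all lie in cluster $\ell$.

**Step 5: The winner keeps winning**

In both ranges, at most $T=o(K)$ of the first $K$ selections lie outside cluster $\ell$. Suppose that selections $K+1,\dots,t$ lie in cluster $\ell$ and that the run has not stopped. We verify (6) at time $t$.

First, $x_\ell(t)=o(\gamma t)$. For $t\ge d/\lambda$, this follows from (5) and $x_\ell(t)\le\mathrm{rank}(P_\ell^\perp Q_t)\le T$. For $K\le s<t\le d/\lambda$ and $y=y_{j_{s+1}}$, Lemma A.1 gives
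$$x_\ell(s+1)-x_\ell(s)=\frac{\|P_\ell^\perp Q_sy\|^2}{1-\|Q_sy\|^2}\le\frac{4\lambda}d\,x_\ell(s).$$
Hence $x_\ell(t)\le e^4x_\ell(K)=O(\gamma T)$ by (2).

Next, fix $m\ne\ell$. Let $Q'\preceq P_\ell$ project onto the span of the points selected so far from cluster $\ell$, and let $x'=\mathrm{tr}(P_m^\perp Q')\le x_m$. A new selection $y$ from cluster $\ell$ raises $x'$ by at least $y^\top My$, where $M=(I-Q')P_m^\perp(I-Q')$. While $x'\le\gamma d/2$,
$$\mathrm{tr}(P_\ell M)=\mathrm{tr}(P_m^\perp P_\ell)-x'\ge0.4\gamma d,\qquad\|P_\ell MP_\ell\|_F^2\le\mathrm{tr}(P_\ell M).$$
By Lemma A.1, each such increase is at least $\gamma/3$. Since $t-T\le k_\ell(t)\le d$, we get $x_m(t)\ge\gamma k_\ell(t)/3\ge\gamma t/4$.

As $\gamma\sqrt t\ge d^{\delta/2}$, condition (6) follows. Thus every later selection lies in cluster $\ell$.

**Final Step: Exact recovery**

For $m\ne\ell$ we have $\mathrm{rank}(P_\ell^\perp P_m)\ge\mathrm{tr}(P_\ell^\perp P_m)>T$. So almost surely any $T$ points outside cluster $\ell$ are independent modulo $\mathcal D_\ell$. The first dependence therefore involves only points of cluster $\ell$. Any $d$ of those are independent, so Algorithm 1 returns $\mathcal D_\ell$.

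For NSN+Peel, apply this to each of the at most $2^L$ collections of two or more clusters, seeded at its first point, and take a union bound. A single remaining cluster is recovered trivially. Almost surely no data point lies on two true subspaces, so the clustering is exact. ∎

### A.4 Proof of Theorem 3.1

**Step 1: Random subspaces are balanced**

In a basis adapted to $\mathcal D_l$, the quantity $\mathrm{tr}(P_l^\perp P_m)$ is a sum of $p-d$ diagonal entries of $P_m$. Each entry has the Beta$(d/2,(p-d)/2)$ law, with mean $d/p$ and variance at most $2(p-d)/p^2$. The $p$ diagonal entries are exchangeable with constant sum, so they are negatively correlated.

The trace thus has mean $\gamma d$ and variance at most $2\gamma^2$. Chebyshev's inequality gives balance w.h.p., and part (a) follows from Theorem 3.2.

**Step 2: Below the threshold, no cluster gains a linear lead**

For part (b), condition on balanced subspaces and take $K=\lfloor d^{2/3}/\lambda^3\rfloor$. Then $p-d=o(K)$ and $K\omega\le\lambda^{-9/2}$. Fix a regular run, and let $A_l=(q_i^\top P_lq_j)_{i,j\le K}$ and $\Gamma_l=A_l^{-1}-I\succeq0$. By Lemma A.2,
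$$\|I-A_l\|_F\le\gamma\sqrt K+\lambda^2K\omega=O(\lambda^{-5/2}).$$
Hence $\|\Gamma_l\|_F=O(\lambda^{-5/2})$ and $\mathrm{tr}\,\Gamma_l\le\sqrt K$.

For $y\sim\mu_l$, the vector $a=(q_i^\top y)_{i\le K}$ has density
$$f_l(a)=c_{d,K}\det(A_l)^{-1/2}(1-a^\top A_l^{-1}a)_+^{(d-K-2)/2}.$$
Let $f_0$ be this density with $A_l$ replaced by $I$. Under any $f_m$, Hanson–Wright on the sphere (Section A.5) gives w.o.p. $\|a\|^2\le2K/d$ and $d\,a^\top\Gamma_la=\mathrm{tr}\,\Gamma_l+o(1)$ for all $l$. On that event,
$$\log\frac{f_l}{f_0}=\frac12\log\det(I+\Gamma_l)+\frac{d-K-2}2\log\Big(1-\frac{a^\top\Gamma_la}{1-\|a\|^2}\Big)=O\Big(\frac{K^{3/2}}d\Big)+o(1)=o(1).$$
Membership in $\mathcal R_K$ depends only on $a$. Therefore $F_l(K)\ge(1-o(1))F_m(K)-o(1)$ for all $l,m$. By (4),
$$k_l(K)=(1+o(1))K/L>p-d\qquad\text{for every }l.$$
Runs are regular w.o.p., so this holds for all $N$ seeds at once.

**Final Step: The span runs out of room**

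Almost surely $\mathcal D_l+\mathcal D_m=\mathbb R^p$ for $l\ne m$, and any $p-d$ points of cluster $m$ span $\mathbb R^p$ modulo $\mathcal D_l$. If $\mathcal U_t\supseteq\mathcal D_l$, then $t\ge d>K$, and Step 2 forces $\mathcal U_t=\mathbb R^p$.

To return $\mathcal D_l$, the independent selected points would have to include $d$ points of cluster $l$. They also include more than $p-d$ others, which is impossible. ∎

### A.5 Proof of Lemma A.1

Write a fresh point as $y=g/\|g\|$ with $g\sim N(0,P_l)$. Apply Hanson–Wright to $P_lMP_l-\mathrm{tr}(P_lM)P_l/d$. This matrix has trace zero and Frobenius norm at most $\|P_lMP_l\|_F$. Since $\|g\|^2\ge d/2$ w.o.p., the inequality holds for any fixed $M$.

If $y_j$ is unselected at time $t$, deleting it from the data does not change the first $t$ selections. The run without $y_j$ is independent of $y_j$. A union bound over $j$ and $t$ finishes the proof. ∎

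### A.6 Proof of Lemma A.2

Assume the claim for $i,j\le t$. Since $\omega\le\sqrt2\gamma$, we have $\|P_l^\perp q_i\|^2\le2\lambda^2\gamma$ and $x_l(t)\le2\lambda^2\gamma t$. Let $y=y_{j_{t+1}}$ lie in cluster $m$. By (1),
$$q_{t+1}=(1+O(\lambda t/d))(I-Q_t)y.$$

For $i\le t$, apply Lemma A.1 to $zz^\top$ with $z=(I-Q_t)P_l^\perp q_i$. This gives $|q_i^\top P_l^\perp q_{t+1}|=O(\lambda^{3/2}\omega)$.

For the diagonal entry, take $M=(I-Q_t)P_l^\perp(I-Q_t)$. Writing $P_m=I-P_m^\perp$ gives $|\mathrm{tr}(P_mQ_tP_l^\perp)|\le x_l(t)+\sqrt{x_l(t)x_m(t)}$. Also $\mathrm{tr}(P_mQ_tP_l^\perp Q_t)\le x_l(t)$. Hence
$$\mathrm{tr}(P_mM)=\gamma d\,\mathbb I\{m\ne l\}+O(\omega d+\lambda^2\gamma t),\qquad\|P_mMP_m\|_F^2\le\mathrm{tr}(P_mM)=O(\gamma d).$$
Lemma A.1 now gives
$$\|P_l^\perp q_{t+1}\|^2=\gamma\,\mathbb I\{m\ne l\}+O(\lambda\omega+\lambda^2t\omega^2).$$
Both errors are $o(\lambda^2\omega)$, because $K\omega\to0$. This completes the induction. ∎

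### A.7 Proof of Lemma A.3

Given the first $t$ selections, the unselected points are independent, and those of cluster $l$ have law $\mu_l$ conditioned to avoid $\mathcal R_t$. Put
$$\psi_l(B)=n\mu_l\big(\mathcal R_t\cup\{y:d\|Q_ty\|^2\ge B\}\big).$$
This function is nonincreasing. It is continuous because the score is almost surely a quadratic form of rank between $1$ and $d-1$ on $\mathcal D_l$. So the *marks* $\psi_l(d\|Q_ty_j\|^2)$ of the unselected points are independent and uniform on $(F_l(t),n)$, and they almost surely determine the scores.

We can therefore perform step $t$ by drawing the marks, finding the largest score, and drawing the winning point given its score. Since $F_l(t+1)=\psi_l(B_t)$, the winning mark is $F_{\sigma_{t+1}}(t+1)$. All we learn about any other mark of cluster $l$ is that it exceeds $F_l(t+1)$. The remaining marks are thus independent and uniform on $(F_l(t+1),n)$, and can be reused at the next step. Letting $\Pi_l$ count the marks of cluster $l$ gives (3).

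By Bernstein's inequality, w.o.p. $|\Pi_l(x)-x|\le\sqrt{\lambda x}+\lambda$ for all $x$. This implies (4). ∎

### A.8 Proof of Lemma A.4

*(a)* Let $A=(q_i^\top P_lq_j)_{i,j\le K}$ and $V=\mathrm{diag}(v_i^l)\succeq\epsilon I$. By polar decomposition, we can write
$$(q_i^\top y)_{i\le K}=A^{1/2}g\big/\big(\|g\|^2+\chi^2_{d-K}\big)^{1/2}.$$
The matrix $D=A^{1/2}-V^{1/2}$ solves $A^{1/2}D+DV^{1/2}=A-V$. Hence $\|D\|_F\le C\|A-V\|_F\le C\lambda^2K\omega$.

It follows that $\sum_{i\le s}(A^{1/2}g)_i^2-S_l(s)$ is a quadratic form in $g$ whose trace and Frobenius norm are $O(\lambda^2K\omega)$. It is therefore $O(\lambda^3K\omega)$ w.o.p. Replacing $\|g\|^2$ by $K$ in the denominator changes the score by $O(\lambda K^{3/2}/d)$. Both errors are $o(d^{-\epsilon/3})$ by (5). The bound on $\rho$ follows from Hanson–Wright.

*(b)* Use equal increments at the times when $\sigma_i\notin\{l,m\}$. Pair the $k$th time with label $l$ and the $k$th time with label $m$, adding times after $K$ if necessary.

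Over a pair, each walk gains one $\chi_1^2$ variable and one $(1-\gamma)\chi_1^2$ variable. Give both walks the same total gain $z$. Conditionally on $z$, the fraction gained at the $l$-time has density proportional to
$$(x(1-x))^{-1/2}e^{\pm ax},\qquad a=\frac{\gamma z}{2(1-\gamma)},$$
with the plus sign for $S_l$ and the minus sign for $S_m$. Couple these fractions by quantiles, independently across pairs.

If $a\le1$, both densities are bounded below and their distribution functions differ by $O(a)$, so the fractions differ by $O(a)$. For $a>1$ this bound is trivial. The difference $\beta$ of the two increments at the $l$-time thus satisfies $|\beta|\le C\gamma z^2$ and $\mathbb E\beta=\gamma$.

Completed pairs contribute nothing to $S_l-S_m$. At time $s$ there are $|\Delta_{lm}(s)|$ half-completed pairs. Each contributes an independent copy of $\beta$, multiplied by the sign of $\Delta_{lm}(s)$. Truncate at $z\le\lambda$, which holds w.o.p. and changes the mean by less than any power of $1/d$. Hoeffding's inequality gives the claim. ∎

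### A.9 Proof of Lemma A.5

The run is fixed, and probabilities refer only to the fresh randomness of Lemma A.4. Note that $\kappa\asymp\log d$. For a function $h$, define
$$\Phi(h,s)=n\Pr\{\rho S_m(i)+h(i)\ge B_i\text{ for some }1\le i<s\}.$$
By Lemma A.4(a), $\Phi(-\eta,s)-o(1)\le F_m(s)\le\Phi(\eta,s)+o(1)$. By (4), $\Phi(-\eta,s)\le C(s+\lambda)$.

**Step 1: Constant shifts**

We claim that for $\eta\le b\le1$ and $s\le K$,
$$\Phi(b,s)-\Phi(-b,s)\le Cb(\sqrt{s\log d}+\lambda)+o(1).\tag{8}$$
For $i<K$ we have $\Pr\{\rho S_m(i)\ge B_i+1\}\le CK/n\le Cd^{-1/3}$. Since $\rho S_m(i)\ge\chi_i^2/2$ w.o.p., this forces $B_i\ge c\max(i,\log d)$.

Let $a_0=\lceil\log d\rceil$. Split the times before $s$ into the block $[1,2a_0)$, to which we assign $a=a_0$, and the blocks $[a,2a)$ with $a=2a_0,4a_0,\dots$. Within a block, if $\rho S_m$ reaches $B-b$, then $(1+\beta)\rho S_m$ reaches $B+b$, where $\beta=Cb/a$.

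Multiply the $k\le2a$ relevant Gaussians by $\sqrt{1+\beta}$. The density of the new law with respect to the old one, at $x\in\mathbb R^k$, is at most $\exp(\beta(\|x\|^2-k)_+/2)$. Outside a set of probability $n^{-2}$ under the new law, $\|x\|^2-k\le C\sqrt{a\log d}$. There the density is at most $1+Cb\sqrt{(\log d)/a}$.

The probability that $\rho S_m$ reaches $B+b$ within the block is at most $C(a+\lambda)/n$. So the block contributes at most $Cb\sqrt{(\log d)/a}\,(a+\lambda)+1/n$ to the left side of (8). Summing over the blocks proves (8).

**Step 2: Reduction to one walk**

Let $h_0(s)=-\eta-2\gamma E\,\mathbb I\{s<t_1\}$. Let $\tau$ be the first $s$ with $\rho S_m(s)+h_0(s)\ge B_s$, and put $\Psi(s)=n\Pr\{\tau<s\}$.

Consider a walk counted by $\Phi(-\eta,s)$ but not by $\Psi(s)$. Before time $\min(s,t_1)$, it crosses with shift $-\eta$ but not with shift $-\eta-2\gamma E$. Two applications of (8) therefore give, for $s\le t$,
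$$|F_m(s)-\Psi(s)|\le C\gamma E\sqrt{t_1\log d}+o(\sqrt t)=o(t).\tag{9}$$

Write $\Delta=\Delta_{lm}(s)$. We have $\lambda^3\sqrt{|\Delta|}\le|\Delta|/\lambda+\lambda^7$ and $\gamma\lambda^7=o(\eta)$. So Lemma A.4 gives a coupling under which w.o.p.
$$Z_l(s)\ge\rho S_m(s)+\gamma(\Delta-2|\Delta|/\lambda)-\eta.$$
The right side increases with $\Delta$. By the hypothesis of the lemma, for $s<t'$,
$$Z_l(s)\ge\rho S_m(s)+h_0(s)+\gamma H\big(\varphi(s/t)-2|\varphi(s/t)|/\lambda\big).\tag{10}$$

**Step 3: Turning the shift into a change of measure**

From here on, constants may depend on $\varphi$. Fix $\zeta\in(0,1)$, and choose $u_1>0$ with $\varphi=0$ on $[0,2u_1]$. Let $\chi$ equal $0$ up to $u_1$ and $1$ from $2u_1$ on, and be linear in between. Put
$$h(s)=\gamma H(\varphi-\zeta\chi)(s/t),\qquad\beta_i=h(i)-h(i-1),\qquad\tilde S(s)=\sum_{i\le s}(1+\beta_i)v_i^mg_i^2.$$
Then $\beta_i=O(\gamma H/t)=o(1)$. Since $\gamma\to0$ and $\lambda/\sqrt t\to0$, Hanson–Wright gives $\rho(\tilde S(s)-S_m(s))=h(s)+o(\gamma H)$ w.o.p. For $s\le2u_1t$ we also have $\tilde S(s)\le S_m(s)$. Hence (10) implies that w.o.p. $Z_l(s)\ge\rho\tilde S(s)+h_0(s)$ for all $s<t'$.

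Let $\Lambda_s$ be the likelihood ratio of $(\sqrt{1+\beta_i}\,g_i)_{i\le s}$ with respect to $(g_i)_{i\le s}$. Splitting according to the first crossing time gives
$$F_l(t')\ge n\,\mathbb E[\Lambda_\tau;\tau<t']-o(1).\tag{11}$$
Set
$$\alpha=\gamma H\sqrt{\kappa/t},\qquad J(s)=\tfrac12\sum_{i\le s}\beta_i(g_i^2-1).$$
Recall that $\gamma H\le\sqrt t$. W.o.p., for all $s\le t$,
$$\log\Lambda_s=J(s)+O(\gamma^2H^2/t)=J(s)+o(\alpha),\qquad|J(s)|\le\lambda\alpha.\tag{12}$$

**Step 4: Crossing walks are nearly straight**

We claim that for some $c_\zeta>0$,
$$n\Pr\big\{u_1t<\tau<t',\ J(\tau)<h(\tau)\sqrt{\kappa/\tau}-\zeta\alpha\big\}\le t\,d^{-c_\zeta}.\tag{13}$$
Let $Y(s)=\sum_{i\le s}(g_i^2-1)$. Since $\gamma\lambda\to0$ and $t\le d^{2/3}$, w.o.p.
$$\rho S_m(s)=\sum_{i\le s}v_i^m+Y(s)+o(\sqrt t)\qquad(s\le t).$$
The moderate deviation theorem [1, Theorem 3.7.1] gives $\log\Pr\{Y(s)\ge x\sqrt{2s}\}\sim-x^2/2$ when $x\to\infty$ and $x=o(\sqrt s)$. By (4) and (9), the shifted walk is above the boundary at any given time $s<t'$ with probability at most $Ct/n=Ce^{-\kappa}$. So for $u_1t<s<t'$,
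$$B_s-h_0(s)-\sum_{i\le s}v_i^m\ge(2-o(1))\sqrt{s\kappa}.$$
Consequently, w.o.p., $u_1t<\tau<t'$ implies $Y(\tau)\ge(2-o(1))\sqrt{\tau\kappa}$.

Divide $(u_1t,t)$ into $O(\kappa)$ intervals of length at most $t/\kappa$. On the interval starting at $s_0$, let
$$\theta=\sqrt{\kappa/s_0},\qquad z=c_1\zeta\kappa/\alpha,\qquad a_i=\theta-z\beta_i/2,$$
where $c_1>0$ is small. Then $a_i=O(\sqrt{\kappa/t})=o(1)$. Consider the nonnegative mean-one martingale
$$\mathcal M_s=\prod_{i\le s}e^{a_i(g_i^2-1)}\big/\mathbb Ee^{a_i(g_i^2-1)}.$$
We have $\log\mathbb Ee^{a(g^2-1)}=a^2+O(|a|^3)$ and $\sum_i\beta_i^2\le C\alpha^2/\kappa$. Hence
$$\log\mathcal M_s\ge\theta Y(s)-\theta^2s+z\big(\theta h(s)-J(s)\big)-Cc_1^2\zeta^2\kappa-o(\kappa).$$
Suppose that $\tau$ lies in this interval, that the lower bound on $Y(\tau)$ holds, and that the event in (13) occurs. Then, for small $c_1$,
$$\log\mathcal M_\tau\ge\big(2-1+c_1\zeta^2-Cc_1^2\zeta^2-o(1)\big)\kappa\ge(1+c_1\zeta^2/2)\kappa.$$
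By the maximal inequality, this has probability at most $(t/n)e^{-c_1\zeta^2\kappa/2}$. A union bound over the intervals proves (13).

**Final Step: Combining the bounds**

In (11), use $\Lambda_\tau\ge1+\log\Lambda_\tau$ on the event (12), and $\Lambda_\tau\ge0$ elsewhere. For $\tau\le u_1t$ we have $J(\tau)=h(\tau)=0$. The walks in (13) cost at most $C\lambda\alpha t\,d^{-c_\zeta}=o(\alpha t)$. Thus
$$F_l(t')\ge\Psi(t')+\sum_{1\le s<t'}h(s)\sqrt{\kappa/s}\,\big(\Psi(s+1)-\Psi(s)\big)-(C\zeta+o(1))\alpha t-o(1).$$
Replacing $h(s)$ by $\gamma H\varphi(s/t)$ costs $O(\zeta\alpha t)$. The weights in the sum have size and total variation $O(\alpha)$. So by (9) and summation by parts, replacing $\Psi$ by $F_m$ in the sum costs $o(\alpha t)$.

Finally, apply (9) to the term $\Psi(t')$. Since $\alpha t\asymp\gamma H\sqrt{t\log d}$ and $\zeta$ is arbitrary, the lemma follows. ∎
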